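# What is the Best Convex Guarantee for Learning with a Similarity Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro [1] showed that a kernel with margin $\gamma$ may have margin only of order $\gamma^2$ as a similarity function in the sense of Balcan and Blum [2]. We ask how strong a theory of learning with indefinite similarity functions can be. We answer this for leave-one-out guarantees that share four properties of the kernel margin bound. They are bounded on the ideal similarity function, and they do not get worse when examples are deleted or reordered, when the two labels are exchanged, or when similarity functions are averaged.

Up to constants, one such guarantee is the best on every sample. It is the size of the largest balanced set of examples in which equally labeled pairs are, on average, no more similar than oppositely labeled pairs. A parameter-free variant of the Perceptron attains it. Hence every guarantee of this type, for any algorithm, also holds for this Perceptron, up to a factor of eight and an additive constant. The optimal guarantee does not require positive semi-definiteness, and it recovers the separable and hinge-loss kernel guarantees without squaring the margin.

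If the guarantee must also be a convex function of the similarities, and within a constant factor of the margin bound on kernels, then the best choice up to constants is the SVM dual value, even for indefinite similarity functions.

## 1 Introduction

A kernel is usually designed as a measure of similarity, but its analysis relies on positive semi-definiteness, which many natural measures lack. Balcan and Blum [2] therefore proposed a notion of margin for arbitrary similarity functions. Srebro [1] determined what happens to a kernel under this notion: margin $\gamma$ becomes margin of order $\epsilon\gamma^2$ at loss $\epsilon$, and this is tight. The resulting sample size grows as $\gamma^{-4}$, against $\gamma^{-2}$ in the kernel theory.

Balcan, Blum and Srebro [3] gave a more permissive definition, with a better dependence on $\epsilon$. Their translation still squares the margin, and they asked for a natural notion that admits indefinite functions and avoids this loss. Further definitions followed, such as those of Kar and Jain [4]. Each of these works proposes a sufficient condition for learning. We ask whether there is a best one.

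Without some restriction there is not, since an algorithm can be tailored to any one problem (Section 6). We take our restrictions from the kernel margin itself. A margin survives the deletion of examples, and does not depend on their order or on the names of the labels. It also survives averaging: if two kernels have margin $\gamma$, so does any mixture of them. This last property is what makes kernel learning a convex problem [5]. We consider all leave-one-out guarantees with these properties, for all algorithms, efficient or not. We show that:

- Among such guarantees that are bounded on the ideal similarity $yy'$, one is optimal on every sample, up to constants. It is given by a combinatorial parameter, the *confusion number*, which involves no weights and no feature space. A variant of the Perceptron attains it.
- Among such guarantees that are convex functions of the similarities, and are $O(1/\gamma^2)$ for kernels with margin $\gamma$, the SVM dual value is optimal on every sample, up to constants.
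- The same Perceptron has the usual separable and hinge-loss guarantees for kernels. If a similarity function is good in hinge loss, in the sense of [1], under *every* distribution labeled by the target, then its sample size is linear in the inverse similarity margin.
- The best linear combination of $k$ similarity functions can be matched in polynomial time, at an additive cost of $k$ in the confusion number and a logarithmic factor.

The upper bounds adapt classical arguments: Novikoff's potential [6], its leave-one-out and hinge-loss forms [7, 8], and updates on a most violating pair [9]. The statistic behind the confusion number is the unbiased two-sample statistic of [10], a relative of kernel-target alignment [11]. Indefinite SVMs have been studied geometrically and algorithmically [12, 13]. Our main contribution is the converse, that no other guarantee of this type can do better. It rests on averaging over two equal groups of points, a device familiar from Enflo's work in metric geometry [14]. The closest result in spirit that we know is the universality of mirror descent [15], which concerns worst-case rates in online convex optimization rather than individual samples.

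Section 2 gives the definitions and Section 3 states the results. Section 4 proves the guarantees, and Section 5 proves their optimality.

## 2 Setup

A *similarity function* is a symmetric map $K:\mathcal X\times\mathcal X\to[-1,1]$. It is a *kernel* if $K(x,x')=\langle\phi(x),\phi(x')\rangle$ for a map $\phi$ into the unit ball of a Hilbert space. Input distributions are over $\mathcal X\times\{\pm1\}$, and labels may be noisy unless we say otherwise. We recall two notions from [1].

**Definition 1.** *A kernel is $(\epsilon,\gamma)$-**kernel-good in hinge loss** if some unit vector $\beta$ has $\mathbf E[1-Y\langle\beta,\phi(X)\rangle/\gamma]_+\le\epsilon$. A similarity function is $(\epsilon,\gamma)$-**similarity-good in hinge loss** if some $w:\mathcal X\to[0,1]$ has*
$$\mathbf E_{X,Y}\Big[1-\tfrac1\gamma\, Y\,\mathbf E_{X',Y'}\big[w(X')Y'K(X,X')/p(Y')\big]\Big]_+\le\epsilon ,$$
*where $p(\cdot)$ is the marginal probability of a label.*

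We identify a *sample* of $n$ examples with the pair $S=(K,y)$ of its similarity matrix and its label vector. Examples are distinguished by their indices, even when the underlying objects coincide. A sample is *ideal* if $K_{ij}=y_iy_j$ for all $i,j$. A kernel sample *has margin* $\gamma$ if some unit vector $\beta$ satisfies $y_i\langle\beta,\phi(x_i)\rangle\ge\gamma$ for all $i$.

A *learning rule* $\mathcal A$ predicts $y_i$ from $i$, the matrix $K$ and the other labels. It may be randomized and need not be efficient. Let $L_{\mathcal A}(S)$ be the expected number of indices $i$ on which it errs. For an algorithm that trains on the other examples, and an i.i.d. sample $S$ of size $n+1$ from any distribution,
$$\mathbf E[\text{error after training on } n \text{ examples}]=\frac{\mathbf E\,L_{\mathcal A}(S)}{n+1}. \tag{1}$$

**Definition 2.** *A **guarantee** is a function $B$ with values in $[0,\infty]$, defined either on all samples or on all kernel samples, such that:*

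1. *some learning rule $\mathcal A$ has $L_{\mathcal A}(S)\le B(S)$ for every $S$ in the domain;*
2. *$B$ does not increase when examples are deleted or reordered, or when $y$ is replaced by $-y$.*

*A guarantee is **quasi-convex** if for all $\lambda\in[0,1]$,*
$$B((1-\lambda)K+\lambda K',y)\le\max\{B(K,y),B(K',y)\}.$$
*It is **convex** if $B(\cdot,y)$ is a convex function for each $y$.*

Quasi-convexity says that a mixture of good similarity functions is good. Every convex guarantee is quasi-convex. The standard example is the leave-one-out bound $1/\gamma(S)^2$ of the hard-margin SVM [7], where $\gamma(S)$ is the largest margin of a kernel sample. It is convex because $\gamma(S)^2$ is the minimum, over probability vectors $\alpha$, of
$$q(\alpha)=\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij},$$
which is linear in $K$.

We now define the two quantities that turn out to be optimal. A *balanced set of order* $t\ge2$ consists of a set $P$ of $t$ positive examples and a set $Q$ of $t$ negative examples. Let $a$ be the average of $K_{ij}$ over distinct $i,j\in P$, let $b$ be the same average for $Q$, and let $c$ be the average over $P\times Q$. The *signal* of the set is
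$$u(P,Q)=\frac{a+b-2c}{4}.$$

**Definition 3.** *A balanced set is **confusing** if its signal is at most zero. The **confusion number** $d(S)$ is the largest order of a confusing set in $S$, and is $1$ if there is none.*

Thus $d(S)\le d$ says that in every balanced set of order more than $d$, examples with the same label are on average more similar than examples with different labels.

**Definition 4.** *The **SVM value** of a sample is*
$$V(S)=\max\Big\{\sum_i\alpha_i-\tfrac12q(\alpha)\;:\;\alpha\in[0,1]^n,\ \sum_i\alpha_iy_i=0\Big\}.$$

For a kernel, this is the optimal value of the soft-margin SVM with an offset and regularization parameter one. For an indefinite function, the maximum is the global one.

## 3 Summary of Results

Our learning rule $\mathcal P$ is a Perceptron that updates on one positive and one negative example at a time. It is described in Section 4.1. It has no parameters and uses no unlabeled examples.

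**Theorem 1 (Learning).** *For every sample,*
$$L_{\mathcal P}(S)\le4d(S)+3 .$$
*Training on a sample $S$ of size $n$ takes $O(n\,d(S))$ similarity evaluations and arithmetic operations. The function $4d+3$ is a quasi-convex guarantee, and it equals $7$ on ideal samples.*

Our main result is that every guarantee of this kind is at least as large, up to constants.

**Theorem 2 (Main Result, Quasi-Convex Guarantees).** *Let $B$ be a quasi-convex guarantee that is at most $b_0$ on ideal samples. Then every sample in its domain has $d(S)\le2\max\{B(S),b_0\}$, and so*
$$L_{\mathcal P}(S)\le8\max\{B(S),b_0\}+3 .$$

The comparison holds sample by sample. By (1), it therefore holds for every input distribution, noisy or not, and at every sample size. Whichever algorithm $B$ was proved for, the expected error of $\mathcal P$ is at most $(8\,\mathbf E B(S)+8b_0+3)/(n+1)$.

If a guarantee is to serve as the objective of a convex program, we need it to be convex. This requirement leads back to the SVM.

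**Theorem 3 (Main Result, Convex Guarantees).**

*(a) The function $8V+7$ is a convex guarantee for $\mathcal P$. It is at most $11/\gamma^2$ on kernel samples with margin $\gamma$.*

*(b) Let $C\ge1$. Let $B$ be a convex guarantee that is at most $C/\gamma^2$ on kernel samples with margin $\gamma$, for every $\gamma>0$. Then every sample in its domain satisfies*
$$V(S)\le c_0\,C\,(B(S)+C),$$
*where $c_0$ is an absolute constant.*

Both optimality statements apply also to guarantees defined only for kernels.

The two optimal quantities can be far apart. Take $K(x,x')=xx'$ on $[-1,1]$, with labels given by a threshold $\tau$ lying strictly between the two classes of the sample. Signals do not change if $K$ is replaced by $(x-\tau)(x'-\tau)$, so they are all positive and $d(S)=1$. Yet $V(S)$ is of order $n$ when a balanced sample is concentrated near $\tau$.

Next we return to the comparison between kernels and similarity functions.

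**Theorem 4 (No Squaring).**

*(a) If $K$ is $(\epsilon,\gamma)$-kernel-good in hinge loss for an input distribution, with $\gamma\le1$, then the expected error of $\mathcal P$ after $n$ examples is at most*
$$\epsilon+\sqrt{\frac{2\epsilon}{\gamma^2n}}+\frac3{\gamma^2n}.$$

*(b) Fix a target labeling of $\mathcal X$ and let $\epsilon<1$. Suppose $K$ is $(\epsilon,\gamma)$-similarity-good in hinge loss for every finitely supported distribution labeled by the target. Then every sample labeled by the target has*
$$V(S)\le\frac1{(1-\epsilon)\gamma}.$$

By [1, Theorem 2], a kernel that separates the target with margin $\gamma$ is $(\frac12,\gamma^2)$-similarity-good in hinge loss under every such distribution. Part (b) turns this into $V(S)\le2/\gamma^2$. So in the separable case, the squaring of the margin costs only a constant factor in sample size, once we use the fact that the conclusion of [1] holds for all distributions.

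Finally, quasi-convexity makes it possible to learn the similarity function itself. The confusion number and the rule $\mathcal P$ are unchanged by positive scaling, so they make sense for unbounded symmetric functions too.

**Theorem 5 (Learning the Similarity Function).** *Let $K_1,\dots,K_k$ be rational-valued similarity functions. For an i.i.d. sample of size $n\ge2$ from any distribution, let $d^*$ be the smallest confusion number of a real linear combination $\sum_r\lambda_rK_r$ on the sample. There is an algorithm that runs in time polynomial in $n$, $k$ and the bit length of the similarities, and whose output, with probability at least $1-\delta$, has error*
$$O\!\left(\frac{(d^*+k)\log n+\log(1/\delta)}{n}\right).$$

The additive form $d^*+k$ parallels the bounds of Srebro and Ben-David [16] for learned kernels. Here neither the given functions nor their combination need be positive semi-definite.

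## 4 The Guarantee

### 4.1 Proof of Theorem 1: A Perceptron on pairs

The rule $\mathcal P$ starts with $f=0$ and with all training examples *active*. It repeats the following steps, breaking ties in favor of the earliest example.

1. If no positive example is active, stop and output the constant classifier $-1$.
2. Let $p$ be the active positive example with the smallest value of $f$. If every active negative example has a value less than $f(p)$, stop and output the classifier that predicts $+1$ exactly when $f(x)\ge f(p)$.
3. Let $p'$ be the active negative example with the largest value of $f$. Add $K(\cdot,p)-K(\cdot,p')$ to $f$, and deactivate $p$ and $p'$.

Let $T$ be the number of updates when $\mathcal P$ is run on all of $S$.

**Lemma 1.** $L_{\mathcal P}(S)\le2T+1$.

*Proof.* Call an example *essential* if it is deactivated, or if it is the final $p$ in step 2. There are at most $2T+1$ essential examples. Delete any other example. By induction, each update uses the same pair as before, since that pair is still present and still extremal. The run then stops in the same step and with the same classifier. This classifier is correct on all examples that were active at the end of the original run, including the deleted one. ∎

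For a sequence $\sigma=((p_1,p'_1),\dots,(p_m,p'_m))$ of disjoint positive-negative pairs, put
$$\ell_\sigma(K)=\sum_{j<i}\Big(K(p_i,p_j)-K(p_i,p'_j)-K(p'_i,p_j)+K(p'_i,p'_j)\Big).$$
Suppose $\sigma$ consists of the first $m$ updates of $\mathcal P$. The terms with a given $i$ add up to $f(p_i)-f(p'_i)$, evaluated just before update $i$. This is at most zero, since the rule did not stop. Hence
$$\ell_\sigma(K)\le0. \tag{2}$$

**Lemma 2.** *If $\sigma$ has length $2t$ with $t\ge2$, and $\ell_\sigma(K)\le0$, then $d(S)\ge t$.*

*Proof.* Choose a uniformly random $t$-element set $I\subset\{1,\dots,2t\}$. Let $P=\{p_i:i\in I\}$ and $Q=\{p'_j:j\notin I\}$. The expectations of $a$, $b$ and $c$ are the averages over $i\ne j$ of $K(p_i,p_j)$, $K(p'_i,p'_j)$ and $K(p_i,p'_j)$, respectively. Since $K$ is symmetric,
$$\mathbf E[a+b-2c]=\ell_\sigma(K)\Big/\binom{2t}2\le0 .$$
So some choice of $I$ gives a confusing set. ∎

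If $T\ge2d(S)+2$, then (2) and Lemma 2 would give a confusing set of order $d(S)+1$. Therefore $T\le2d(S)+1$, and Lemma 1 gives $L_{\mathcal P}(S)\le4d(S)+3$. Maintaining the values of $f$ on the sample takes $O(n)$ operations per update.

The confusion number does not increase under deletion, reordering or exchange of labels. For an integer $m\ge1$, the condition $d(K,y)\le m$ says that $u(P,Q)>0$ for all balanced sets of order greater than $m$. These are linear inequalities in $K$, so $d$ is quasi-convex. In an ideal sample every signal equals $1$, so $d=1$. This proves Theorem 1.

### 4.2 Proof of Theorem 3(a): The SVM value

Let $\chi$ be the indicator vector of a balanced set of order $t$ and signal $u$. Expanding the quadratic form gives
$$q(\chi)=4t^2u-t(a+b)+\sum_{i\in P\cup Q}K_{ii}.$$
All entries of $K$ lie in $[-1,1]$, so
$$|q(\chi)-4t^2u|\le4t. \tag{3}$$
If the set is confusing, the feasible point $\alpha=\chi/2$ has objective value at least $t-\frac18\cdot4t=t/2$. Thus
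$$d(S)\le\max\{1,2V(S)\}, \tag{4}$$
and Theorem 1 gives $L_{\mathcal P}(S)\le8V(S)+7$.

The value $V$ is a maximum of affine functions of $K$, so it is convex. It is invariant under reordering and exchange of labels. Deleting example $i$ only adds the constraint $\alpha_i=0$.

For a kernel sample with margin $\gamma$ and any $\alpha\ge0$,
$$\gamma\sum_i\alpha_i\le\Big\langle\beta,\sum_i\alpha_iy_i\phi(x_i)\Big\rangle\le\sqrt{q(\alpha)} .$$
Hence $V(S)\le1/(2\gamma^2)$. As $\gamma\le1$, we get $8V(S)+7\le11/\gamma^2$.

### 4.3 Proof of Theorem 4: Kernels and good similarity functions

**Part (a).** Run $\mathcal P$ on a sample of size $n+1$. Let $H$ be the total hinge loss of $\beta$ at margin $\gamma$ on this sample, so that $\mathbf EH\le(n+1)\epsilon$.

After $i$ updates, $f=\langle v_i,\phi(\cdot)\rangle$ with $v_i=\sum_{j\le i}(\phi(p_j)-\phi(p'_j))$. The update condition says that $\langle v_{i-1},\phi(p_i)-\phi(p'_i)\rangle\le0$, so $\|v_T\|^2\le4T$. No example is used twice, and so
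$$2T-H\le\langle\beta,v_T\rangle/\gamma\le2\sqrt T/\gamma .$$
Solving this quadratic inequality gives $2T\le H+\sqrt{2H}/\gamma+2/\gamma^2$. The claim follows from Lemma 1, equation (1) and Jensen's inequality.

**Part (b).** We use a quantitative form of a classical fact, that symmetric semimonotone matrices are copositive [17]. Let $\mu$ minimize $q$ over probability vectors on the sample, and let $\nu=q(\mu)$. At a minimizer, the partial derivatives of $q$ agree on the support. Averaging them against $\mu$ gives
$$\sum_i\mu_iy_iy_jK_{ij}=\nu\qquad\text{whenever }\mu_j>0. \tag{5}$$

Regard $\mu$ as an input distribution, and let $w$ be the weight function that Definition 1 provides for it. On the support of $\mu$ put $r_j=\mu_jw(x_j)/p(y_j)$. Then $r_j\ge0$, and $\sum_jr_j\le2$ because each label contributes at most one.

Since $[1-z]_+\ge1-z$, the average similarity margin under $\mu$ is at least $(1-\epsilon)\gamma$. By (5), this average equals
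$$\sum_jr_j\sum_i\mu_iy_iy_jK_{ij}=\nu\sum_jr_j .$$
Therefore $\nu\ge(1-\epsilon)\gamma/2$. Every $\alpha\ge0$ has $q(\alpha)\ge\nu(\sum_i\alpha_i)^2$, so $V(S)\le1/(2\nu)\le1/((1-\epsilon)\gamma)$.

### 4.4 Proof of Theorem 5: Linear combinations

The algorithm does not compute any confusion number. It uses $\mathcal P$ as a separation oracle.

Write $K_\lambda=\sum_r\lambda_rK_r$. For an integer $d\ge1$, consider the polyhedron
$$\Lambda_d=\{\lambda\in\mathbb R^k:\ \ell_\sigma(K_\lambda)\ge1\text{ for all sequences }\sigma\text{ of length }2d+2\}.$$
Suppose $d\ge d^*$. By Lemma 2, an optimal combination has $\ell_\sigma>0$ for each of the finitely many $\sigma$, so a multiple of it lies in $\Lambda_d$. Each constraint has polynomial bit length. Hence $\Lambda_d$ contains a point $\lambda_0$ of polynomial bit length [18], and with it a ball of radius $2^{-\mathrm{poly}}$ around $2\lambda_0$.

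Run the ellipsoid method [18] on $\Lambda_d$. At each query point $\lambda$, run $\mathcal P$ with $K_\lambda$. If it stops after at most $2d+1$ updates, output its classifier. Otherwise, by (2), its first $2d+2$ updates give a violated constraint.

When $d\ge d^*$, the ellipsoids always contain the ball above, so a classifier is output within a fixed polynomial number of steps. We try $d=1,2,\dots$ in turn. We abandon a value of $d$ after that many steps, or when a violated constraint has $\ell_\sigma(K_\lambda)$ identically zero. The first success has $d\le d^*$.

Let $J$ be the set of indices deactivated in the successful run, so that $|J|\le4d^*+2$. The output is correct on all examples outside $J$. It is an affine threshold function of the $k$ features
$$g_r(x)=\sum_{j\in J}y_jK_r(x,x_j),\qquad r=1,\dots,k.$$

For a *fixed* $J$ with $|J|\le n/2$, these features are independent of the remaining examples, and their threshold functions have VC dimension at most $k+1$. By the VC bound for consistent classifiers [19], except with probability $\delta_J$, every such function that is correct outside $J$ has error $O((k\log n+\log(1/\delta_J))/n)$. Take $\delta_J=\delta/((n+1)n^{|J|})$ and a union bound over $J$. If $|J|>n/2$, the claimed bound is trivial. This proves Theorem 5.

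## 5 Tightness

A confusing set may well be easy to learn, since its individual similarities can reveal the labels. We use averaging to erase all of this information except the signal, and then cancel the signal with a good kernel.

Throughout this section $B$ is a quasi-convex guarantee. For $t\ge2$, let $z$ be the label vector with $t$ entries $+1$ followed by $t$ entries $-1$. Call a $2t\times2t$ matrix *flat with signal* $u$ if its diagonal is constant and its off-diagonal entries are $\kappa+uz_iz_j$ for some $\kappa$. A mixture of flat matrices is flat, and its signal is the corresponding mixture of their signals.

Every matrix constructed below is a kernel matrix whenever the original one is. The proofs therefore also cover guarantees defined only for kernels.

**Lemma 3.** *If $S$ has a balanced set of order $t$ and signal $u$, then there is a flat matrix $\bar K$ with signal $u$ and $B(\bar K,z)\le B(S)$.*

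*Proof.* Delete all examples outside the set. List $P$ and then $Q$, in each of the $(t!)^2$ possible orders. Also list $Q$ and then $P$ in each order, with the labels exchanged. All these samples have label vector $z$, and $B$ is at most $B(S)$ on each of them.

Let $\bar K$ be the average of their matrices. By quasi-convexity, $B(\bar K,z)\le B(S)$. The diagonal of $\bar K$ is constant. Its other entries equal $(a+b)/2$ within each class and $c$ across the classes. So it is flat with signal $(a+b-2c)/4=u$. ∎

**Lemma 4.** *If $K^0$ is flat with signal zero, then $B(K^0,z)\ge t/2$.*

*Proof.* By selecting and ordering $t$ of the $2t$ examples, we can obtain every label vector in $\{\pm1\}^t$, always with the same matrix. Each of these samples has $B$ at most $B(K^0,z)$. If the label vector is uniformly random, each label is independent of everything the learning rule sees when predicting it. So the rule makes $t/2$ mistakes on average, and at least that many in expectation on one of these samples. ∎

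### 5.1 Proof of Theorem 2: Quasi-convex guarantees

Suppose $t=d(S)\ge2$, and take a confusing set of order $t$, with signal $u\le0$. Let $\bar K$ be given by Lemma 3. The ideal matrix $zz^\top$ is flat with signal $1$, so
$$K^0=\frac{\bar K+|u|\,zz^\top}{1+|u|}$$
is flat with signal zero. By Lemma 4 and quasi-convexity,
$$t/2\le B(K^0,z)\le\max\{B(S),b_0\}.$$

If $d(S)=1$, it is enough to show that $b_0\ge\frac12$. The two ideal samples of size one have the same matrix and opposite labels, so any rule errs on one of them with probability at least $\frac12$. Together with Theorem 1, this proves Theorem 2.

### 5.2 Proof of Theorem 3(b): Convex guarantees

Now let $B$ be convex, and at most $C/\gamma^2$ on kernel samples with margin $\gamma$. Convexity lets us cancel a small positive signal too. It also forces $B$ to grow with the size of a negative signal.

**Lemma 5.** *Suppose $S$ has a balanced set of order $t$ and signal $u$.*

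1. *If $u\ge0$, then $B(S)\ge t/2-16Ct^2u$.*
2. *If $u<0$, then $B(S)\ge t/2-C$.*
3. *If $u<0$ and $t\ge4C$, then $B(S)\ge|u|t^2/(16C)$.*

*Proof.* Let $\bar K$ be given by Lemma 3.

For $u\ge0$, consider $K'=I-zz^\top/(4t)$. Its eigenvalues are $1$ and $\frac12$, and its diagonal entries are less than one, so it is a kernel matrix. We have $K'z=z/2$ and $z^\top K'z=t$. Hence the unit vector in the direction $\sum_iz_i\phi(x_i)$ has margin $1/(2\sqrt t)$, and $B(K',z)\le4Ct$.

The matrix $K'$ is flat with signal $-1/(4t)$. Put $\lambda=4tu/(1+4tu)\le4tu$. Then $(1-\lambda)\bar K+\lambda K'$ has signal zero, and Lemma 4 and convexity give
$$t/2\le B(S)+4Ct\lambda\le B(S)+16Ct^2u .$$

For $u<0$, let $0<\rho\le1$. The kernel $\rho zz^\top$ has margin $\sqrt\rho$ and is flat with signal $\rho$. Mixing it into $\bar K$ with weight $\lambda=|u|/(|u|+\rho)$ cancels the signal, so $t/2\le(1-\lambda)B(S)+\lambda C/\rho$. Rearranging,
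$$B(S)\ge\frac t2+\frac{|u|}\rho\Big(\frac t2-\frac C\rho\Big).$$
Since $|u|\le1$, the choice $\rho=1$ gives the second claim. The choice $\rho=4C/t$ gives the third. ∎

It remains to turn an optimal dual solution into a balanced set. Write $V=V(S)$ and let $\alpha$ attain it. Let $s$ be the sum of $\alpha$ over either class, so that $q(\alpha)=4s-2V$.

Since $q(\alpha)\ge-4s^2$, we have $V\le2s+2s^2$. If $s<5C$, this gives $V\le60C^2$ and we are done. So assume $s\ge5C$ and put $m=\lfloor s\rfloor$. Then $m\ge4C$ and $m\ge s/2$.

**Rounding.** We apply pipage rounding [20] to $\alpha'=(m/s)\alpha$, which sums to $m$ over each class. Let $\Phi(\xi)=q(\xi)-2\|\xi\|^2$. For $i\ne j$ in the same class, the quadratic coefficient of $\Phi$ in the direction $e_i-e_j$ is
$$K_{ii}+K_{jj}-2K_{ij}-4\le0 .$$
So $\Phi$ is concave in this direction.

A class with a fractional coordinate has at least two, since its sum is an integer. By concavity we can move two such coordinates in opposite directions, without increasing $\Phi$, until one of them reaches $0$ or $1$. Repeating this, we arrive at the indicator $\chi$ of a balanced set of order $m$ with $\Phi(\chi)\le\Phi(\alpha')$. Since $\|\chi\|^2=2m$,
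$$q(\chi)\le(m/s)^2q(\alpha)+4m .$$
By (3), the signal $u$ of this set satisfies
$$u\le\frac{q(\alpha)}{4s^2}+\frac2m\le\frac3m-\frac V{2s^2}. \tag{6}$$

**Case $V>24s$.** Here $3/m\le6/s\le V/(4s^2)$, so (6) gives $u\le-V/(4s^2)$. The third part of Lemma 5 yields
$$B(S)\ge\frac{Vm^2}{64Cs^2}\ge\frac V{256C}.$$

**Case $V\le24s$.** Let $t=\lfloor m/(192C)\rfloor$. We claim that $t\le4(B(S)+C)$. This is clear if $t\le1$.

If $t\ge2$, choose $t$ examples at random from each half of the rounded set. The expected signal is $u\le3/m$, so some balanced set of order $t$ has signal at most $3/m$. If its signal is nonnegative, Lemma 5 gives $B(S)\ge t/2-48Ct^2/m\ge t/4$. If it is negative, Lemma 5 gives $B(S)\ge t/2-C$. The claim follows in both cases, and
$$V\le48m\le48\cdot192\,C\,(t+1)\le46080\,C\,(B(S)+C).$$

This proves Theorem 3(b).

## 6 Discussion

Positive semi-definiteness plays no part in the best guarantee of the type studied here. What matters is that equally labeled examples are more similar on average in *every* large balanced set. Theorem 1 shows that this condition suffices for learning. Theorem 2 shows that every quasi-convex guarantee that is bounded on ideal samples implies it.

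**Distances and square roots.** It was suggested in [1] that the distance, or the square root of the kernel, might avoid the squaring of the similarity margin. In high dimension and for the hinge loss, no fixed similarity function does.

Take $2t$ orthonormal vectors, with $t\ge2$, and any similarity function on them. Every labeling has margin $\gamma=1/\sqrt{2t}$ under the inner product. Under a uniformly random balanced labeling the expected signal of the whole set is zero, so some labeling has $d=t$. By (4) it has $V\ge t/2$. By Theorem 4(b), for every $\epsilon<1$ and $\gamma'>4\gamma^2/(1-\epsilon)$, the function fails to be $(\epsilon,\gamma')$-similarity-good in hinge loss for some distribution on these points.

**The role of convexity.** Without quasi-convexity there is no best guarantee. Fix a matrix of size $N$ whose diagonal entries are distinct and less than one, and fix any labeling. A rule tailored to this sample can recognize each example from its diagonal entry, and can use one other label to determine whether the labels were exchanged. It makes at most one mistake on any sub-sample, and it can handle ideal samples as well. This gives a guarantee equal to $1$ on these samples and to the sample size on all others. The labeling was arbitrary, while any single rule makes at least $N/2$ mistakes in expectation on some labeling.

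**What is not covered.** Our optimality results concern the guarantees of Definition 2. Similarity-goodness for a *single* distribution is a different kind of condition, and we do not claim to subsume it.

For example, take two groups of objects, each containing both labels. Let the similarity be $\frac13yy'A_{gg'}$, where $g$ and $g'$ are the groups of the two objects. The matrices
$$A=\begin{pmatrix}1&1\\1&-3\end{pmatrix}\qquad\text{and}\qquad A=\begin{pmatrix}-3&1\\1&1\end{pmatrix}$$
each give positive similarity margins everywhere, for suitable weights. Their average does not, and each fails when restricted to one of the groups. It remains open whether some natural requirement, weak enough to admit such conditions, also singles out a best theory.
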